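# Computational Hardness of Offline Optimal Switching with Linear Function Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study learning to switch among $K$ regimes whose rewards are driven by an uncontrolled Markov chain, when the optimal continuation values are linear in known features. For optimal stopping, and more generally for $K=2$, regression on sampled transitions solves this problem in polynomial time. We prove that this tractability ends at $K=3$, under the subexponential hardness of learning parity with noise (LPN). A polynomial-time learner for three regimes would solve $n$-dimensional LPN in time $2^{O(\sqrt n\log n)}$, whereas the best known bound is $2^{O(n/\log n)}$. The conclusion holds for arbitrary output policies, and even when the learner observes path segments of length $T^{1-\alpha}$, where $T$ is the horizon and $\alpha>0$ is any constant. In contrast, polynomially many transitions suffice for every $K$ if computation is unrestricted. This gives a computational–statistical gap in reinforcement learning that involves neither exploration nor distribution shift.

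## 1. Introduction

Many sequential decision problems have an exogenous part, such as prices or demand, and a small controlled part. In *optimal switching*, the controlled part is one of $K$ regimes. An American option has two regimes, alive and exercised. The mine of Brennan and Schwartz (1985) has three: operating, mothballed and abandoned. Such problems are commonly solved by regressing continuation values on features of the exogenous state (Longstaff and Schwartz, 2001; Tsitsiklis and Van Roy, 2001; Carmona and Ludkovski, 2008).

This is an unusually favorable setting for reinforcement learning (RL). Every policy induces the same law on the exogenous chain, and each sampled transition reveals the outcome of every action. For optimal stopping, Tsitsiklis and Van Roy (1999, 2001) showed that fitted value iteration is stable. In particular, it needs only *realizability*, meaning that the optimal continuation values are linear. The features need not be closed under Bellman updates.

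With more regimes, the same analysis loses a constant factor at every date. To our knowledge, it has been open whether this is a defect of the algorithm or a property of the problem. In this work, we show that it is a property of the problem, and that it appears at exactly three regimes.

### 1.1. Main Contributions

**Hardness with Three Regimes.** We reduce LPN to a three-regime problem with known rewards and exactly linear continuation values. One regime is absorbing, as in the mine example.

**Multi-Step Data Do Not Help.** The reduction can supply independent path segments of length $T^{1-\alpha}$. It therefore covers every way of using such segments, including multi-step regression targets.

**The Obstruction Is Computational.** Two regimes are solvable in polynomial time. Any number of regimes is solvable from polynomially many transitions. If transitions can be resampled from a chosen state, any number of regimes is solvable in polynomial time.

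### 1.2. Related Literature

**Regression for Stopping and Exogenous Control.** Egloff (2005) analyzes look-ahead targets that interpolate between the Tsitsiklis–Van Roy and Longstaff–Schwartz methods. Van Roy (2010) argues that optimizing the weights of a greedy stopping rule is intractable. That result concerns a prescribed policy class without realizability. Sinclair et al. (2023) study learning in more general problems with exogenous inputs.

**Statistical Limits of Realizability.** Realizability does not give polynomial sample complexity in general, either with a simulator (Weisz et al., 2021) or offline (Wang et al., 2021; Foster et al., 2022). Xie and Jiang (2021) obtain a polynomial bound under a strong coverage condition, using a tournament that enumerates the function class. Our statistical upper bound is in the spirit of that tournament.

**Computational Limits.** Kane et al. (2022) prove hardness for RL with linear optimal values. Golowich et al. (2024) use LPN to separate exploration from regression in block MDPs. In both works, the learner must discover how to reach the relevant states. Efficient algorithms are available under stronger assumptions, namely linear Bellman completeness (Fan, 2026) and all-policy linear realizability (Zheng, 2026).

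| Lower bound | Access | Type | Obstacle |
|---|---|---|---|
| Weisz et al. (2021) | Simulator | Statistical | Finding informative queries |
| Foster et al. (2022) | Offline transitions | Statistical | Insufficiently informative data |
| Kane et al. (2022) | Interactive | Computational | Exploration |
| Golowich et al. (2024) | Interactive | Computational | Exploration |
| This work | Offline path segments, no shift | Computational | Solving the Bellman equations |

**Techniques.** Hiding a tiny terminal signal and amplifying it backward in time is familiar from Weisz et al. (2021) and Wang et al. (2021). Moment matching by duality is standard in agnostic learning (Dachman-Soled et al., 2015). Our encoding of an LPN sample into short blocks is related to the reduction of Bangachev et al. (2025). The new ingredient is an amplifier that uses three regimes, preserves linearity exactly, and can be simulated without the secret.

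## 2. Main Results

Section 2.1 defines the model, and Section 2.2 gives the upper bounds. Sections 2.3 and 2.4 state the reduction and its consequences.

### 2.1. Preliminaries

Let $X_0,\dots,X_T$ be a finite-state Markov chain with unknown law. At date $t$, a controller in regime $i\in\{0,\dots,K-1\}$ observes $X_t$, chooses its next regime $j$, and receives $r_t(X_t,i,j)\in[-1,1]$. The initial regime is $1$, and the choices do not affect the chain. The optimal values and continuation values are defined by $C_T=0$ and

$$
V_t(x,i)=\max_j\{r_t(x,i,j)+C_t(x,j)\},\qquad C_t(x,j)=\mathbb E[V_{t+1}(X_{t+1},j)\mid X_t=x].
$$

The regret of a policy $\pi$ is $\mathbb E V_0(X_0,1)$ minus its expected total reward. If $\pi$ visits the regimes $I_0,I_1,\dots$, telescoping gives

$$
\operatorname{Reg}(\pi)=\sum_{t=0}^T\mathbb E\big[V_t(X_t,I_t)-r_t(X_t,I_t,I_{t+1})-C_t(X_t,I_{t+1})\big].\tag{1}
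$$

Every summand is nonnegative.

**Assumption 2.1.** There are features $\phi_t(x)\in\mathbb R^d$ with $\|\phi_t(x)\|_2\le1$, and unknown vectors with $\|\theta^*_{t,j}\|_2\le B$ for some $B\ge1$, such that $C_t(x,j)=\phi_t(x)^\top\theta^*_{t,j}$ for all $t,x,j$.

The learner knows $B$ and can evaluate $r_t$ and $\phi_t$. Its data are *$L$-windows*: on choosing a date $t$, it receives an independent copy of $(X_t,\dots,X_{\min(t+L,T)})$. The case $L=1$ is the usual transition model of offline RL.

A learner is *$\epsilon$-accurate* if its output has expected regret at most $\epsilon$ on every instance satisfying Assumption 2.1. The output may be any randomized, history-dependent policy. *Running time $\tau$* means that learning takes time at most $\tau$, and so does computing one action of the output.

### 2.2. Upper Bounds

The Bellman update is nonexpansive in the maximum norm over regimes, while least squares is nonexpansive in a Euclidean norm. Passing between the two can cost a factor $\sqrt K$ per date. The next theorem gives three ways to avoid this cost.

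**Theorem 2.1.** *Suppose that Assumption 2.1 holds.*

1. *For $K=2$, an algorithm using $N$ transitions per date and $O(dTN)$ arithmetic operations achieves expected regret $O(BT^2N^{-1/4})$.*
2. *For every $K$, an estimator using $N$ transitions per date achieves expected regret $O\big(BT^2\sqrt{Kd\log(NK)/N}\big)$.*
3. *If the learner can also resample $X_{t+1}$ given any chosen value of $X_t$, there is an $\epsilon$-accurate learner with running time $\operatorname{poly}(K,d,T,B,1/\epsilon)$.*

Part 1 applies the argument of Tsitsiklis and Van Roy to the difference of the two continuation values. Part 2 replaces least squares by tests matched to the maximum norm, which leads to a nonconvex problem. Part 3 uses a penalized linear program in the style of Desai et al. (2012). The proofs are in Appendix B.

### 2.3. Hardness with Three Regimes

In $\mathrm{LPN}_n$, a secret $s\in\mathbb F_2^n$ is drawn uniformly. An algorithm may request independent samples $(\xi,\langle s,\xi\rangle+e)$, where $\xi$ is uniform and $e\sim\mathrm{Bernoulli}(1/4)$. It must recover $s$ with probability at least $2/3$. The best known running time is $2^{O(n/\log n)}$ (Blum et al., 2003).

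**Theorem 2.2.** *There is a constant $\kappa_0$ with the following property. Let $\ell\ge\kappa\ge\kappa_0$ and $L\ge1$ be integers, and put $n=\kappa\ell$. There are parameters*

$$
d=2^{\Theta(\ell\log\kappa)},\qquad T=Ln\,2^{O(\kappa\log\kappa)},\qquad 1/\epsilon=2^{O(\ell\log\kappa)}
$$

*such that any $\epsilon$-accurate learner for $K=3$ and $B=1$, using $L$-windows and running in time $\tau$, yields an algorithm for $\mathrm{LPN}_n$ with running time $\tau\cdot\operatorname{poly}(d,T,1/\epsilon)$.*

### 2.4. Complexity Analysis

**Corollary 2.2.1.** *Let $K=3$ and $B=1$, and fix $\alpha\in(0,1)$.*

1. *A learner that uses windows with $L\le T^{1-\alpha}$ and runs in time $\operatorname{poly}(d,T,1/\epsilon)$ solves $\mathrm{LPN}_n$ in time $2^{O(\sqrt n\log n)}$.*
2. *If $\mathrm{LPN}_n$ requires time $2^{n^{1-o(1)}}$, learning from such windows requires time $\exp\big((\log(dT/\epsilon))^{2-o(1)}\big)$ on a family of instances.*
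3. *For $L=1$, a polynomial-time learner that works only when $T\le\exp((\log\log d)^3)$ already solves $\mathrm{LPN}_n$ in time $2^{o(n/\log n)}$.*

Hence, if LPN requires time $2^{n^{1/2+\delta}}$ for some $\delta>0$, realizable switching is learnable from transitions in polynomial time **if and only if $K\le2$**.

*Remark.* The reduction does not cover complete paths, that is, $L=T$. Section 3.2 explains why. We also do not prove an upper bound matching part 2.

## 3. Proof Sketch of Theorem 2.2

We describe the construction here and give the full proofs in Appendix A.

### 3.1. The Amplifier

The state contains a fixed *key* and, at some dates, a *fresh string*. The secret assigns $k$ hidden bits to each of them. Let $h$ and $g$ be the respective sums of these bits. Low-degree polynomials in the hidden bits are linear in known features. High-degree parities of the hidden bits can be sampled, with noise, from LPN.

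Regime $0$ has value zero, regime $1$ has value $ah$, and regime $2$ is a workspace. The amplifier offers a short excursion from regime $1$ into regime $2$, which raises the value of regime $1$ to $(1+2^{-k})ah$.

The first ingredient says that an option to abandon, at a random price, computes any bounded function up to a quadratic term.

**Lemma 3.1.** *For every $F:\{0,\dots,W\}\to[-1,1]$, there is an explicit distribution $\mathcal D_F$ on $\{0,\dots,W\}$ such that*

$$
\mathbb E_{\rho\sim\mathcal D_F}(v-\rho)_++\frac{F(0)}{4W}=\frac{F(v)+2v^2}{4W},\qquad v=0,\dots,W.
$$

The second says that a polynomial with a rare large value has the same low-degree part as a uniformly tiny function.

**Lemma 3.2.** *Let $c\ge1$, $\kappa\ge2$ and $k\ge4c\kappa$ be integers. Let $g$ be the sum of $k$ uniform bits, and put $m=2g/k-1$. There is $\Phi:\{0,\dots,k\}\to\mathbb Q$, computable in time $2^{O(k)}$, such that $\|\Phi\|_\infty\le8\cdot2^{-c}$ and $m^c-\Phi(g)$ has no Fourier coefficient of degree at most $\kappa$.*

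Read backward in time, the excursion has three steps.

1. A label carries $g$, masked by the parity $(-1)^h$. Lemma 3.1 removes the mask, so the workspace value encodes both $g$ and $h$.
2. Lemma 3.1 computes the bounded function $\Phi(g)q(h)$, for a suitable polynomial $q$. A reward whose mean has only high-degree terms turns it into $m^cq(h)$. This restores linearity and creates a large spike at $g=k$.
3. An entry fee makes the excursion profitable only at the spike, where it doubles the value.

**Proposition 3.1.** *For all but a fraction $2k2^{-\ell}$ of secrets, the instance of Appendix A.3 satisfies Assumption 2.1 with $B=1$. Moreover, $C_0(\cdot,1)=a_0h$ and $C_0(\cdot,0)=C_0(\cdot,2)=0$.*

Here $a_0$ is inverse polynomial in the size of the instance, although the signal in the terminal reward is at most $2^{-2n}$.

### 3.2. The Reduction

**Proposition 3.2.** *Any $L$-window of the instance can be sampled within total variation $2^{-2n}$, using two LPN samples and time $\operatorname{poly}(d,T)$.*

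At date $0$, the controller may abandon for a payment of $a_0k/2$. A near-optimal policy must therefore predict whether $h>k/2$, and this reveals the secret.

Idle dates keep different excursions out of the same window. They are needed because all excursions share the mask $(-1)^h$. On a complete path, multiplying two masked labels would cancel it.

## 4. Conclusion

In this paper, we locate the boundary of efficient learning for realizable optimal switching from transitions. Under subexponential LPN, two regimes are tractable and three are not, although the sample complexity is polynomial for any number of regimes. Path segments of length $T^{1-\alpha}$ do not move this boundary. It remains open whether complete paths do, and whether three regimes can be solved in quasi-polynomial time.

## Appendix A. Analysis of the Lower Bound

### A.1. Proof of Lemma 3.1

Let $G(v)=F(v)+2v^2$. Define $p_0=G(1)-G(0)$ and $p_j=G(j+1)-2G(j)+G(j-1)$ for $1\le j<W$. Since $|F|\le1$, all $p_j$ are nonnegative. Summing differences gives

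$$
G(v)=F(0)+\sum_{j<W}p_j(v-j)_+,\qquad \sum_{j<W}p_j=G(W)-G(W-1)\le4W.
$$

Give mass $p_j/(4W)$ to each $j<W$. Put the remaining mass at $W$, where $(v-W)_+=0$. ∎

### A.2. Proof of Lemma 3.2

We use two consequences of hypercontractivity (O'Donnell, 2014, Theorems 9.21 and 9.22). A polynomial $Q$ of degree at most $D$ on the uniform Boolean cube satisfies $\|Q\|_p\le(p-1)^{D/2}\|Q\|_2$ for $p\ge2$, and $\|Q\|_2\le e^D\|Q\|_1$.

The first inequality gives $\|m\|_{c\kappa}\le\sqrt{c\kappa/k}\le1/2$, so $\|m^c\|_\kappa\le2^{-c}$. If $\deg Q\le\kappa$, then Hölder's inequality and the second inequality give

$$
|\mathbb E[m^cQ]|\le\|m^c\|_\kappa\|Q\|_{\kappa/(\kappa-1)}\le2^{-c}\|Q\|_1^{1-2/\kappa}\|Q\|_2^{2/\kappa}\le e^22^{-c}\|Q\|_1.
$$

By the Hahn–Banach theorem, the functional $Q\mapsto\mathbb E[m^cQ]$ extends to all of $L^1$ with the same norm bound. Hence some $\Phi$ with $\|\Phi\|_\infty\le8\cdot2^{-c}$ satisfies $\mathbb E[(m^c-\Phi)Q]=0$ whenever $\deg Q\le\kappa$.

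Averaging over permutations of the bits makes $\Phi$ a function of $g$. These conditions form a feasible rational linear program of size $2^{O(k)}$, which yields a rational solution in the stated time. ∎

### A.3. The Hard Instance

**Parameters.** Let $c$ be the least odd positive integer with $2^c\ge1000(4c\kappa+1)^7$, and let $k=4c\kappa+1$. Then $k$ is odd, $c=\Theta(\log\kappa)$ and $k=\Theta(\kappa\log\kappa)$. Choose $\kappa_0$ large enough that $2k2^{-\ell}\le1/20$ whenever $\ell\ge\kappa\ge\kappa_0$.

**Hidden bits.** Let $\mathbb F=\mathbb F_{2^\ell}$, and identify $\mathbb F^\kappa$ with $\mathbb F_2^n$. Choose distinct $\omega_1,\dots,\omega_{2k}\in\mathbb F$ and define

$$
H_iv=v\,(1,\omega_i,\dots,\omega_i^{\kappa-1}),\qquad v\in\mathbb F.
$$

Vandermonde matrices are invertible, so

$$
(z_i)_{i\in P}\mapsto\sum_{i\in P}H_iz_i\quad\text{is a bijection onto }\mathbb F_2^n\text{ whenever }|P|=\kappa.\tag{2}
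$$

Write $z=(u,x)\in\mathbb F^k\times\mathbb F^k$, where $u$ is the key and $x$ is the fresh string. The hidden bits are $\beta_i=\langle s,H_iz_i\rangle\in\{0,1\}$. Define the real numbers

$$
h=\sum_{i\le k}\beta_i,\qquad g=\sum_{i>k}\beta_i,\qquad m=\frac{2g}{k}-1,\qquad w=g+2kh^2.
$$

Fourier expansions below are in the characters $\chi_S=(-1)^{\sum_{i\in S}\beta_i}$. Their coefficients do not depend on $s$.

**Auxiliary functions.** Set

$$
W=k+2k^3,\qquad Z=16k^2W,\qquad U=k(W^2+Zk),
$$

$$
q(h)=U+2Zh-2(k+2kh^2)^2.
$$

Since $W\le3k^3$, we have $U\le57k^7$. For $0\le h\le k$,

$$
0<q(h)\le U+2Zk\le114k^7.\tag{3}
$$

The integer $w\in\{0,\dots,W\}$ determines $(g,h)$, because $0\le g<2k$. With $\Phi$ from Lemma 3.2, define $F(w)=\Phi(g)q(h)$, and put $F=0$ at integers not of this form. By (3) and the choice of $c$, we have $|F|\le1$. Finally, let

$$
b=(m^c-\Phi(g))\,q(h),\qquad \Lambda=\sum_S|\hat b(S)|.
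$$

The function $b$ is nonzero at $g=k$, and Cauchy–Schwarz gives $0<\Lambda\le2^k\|b\|_\infty\le115\cdot2^kk^7$. By Lemma 3.2 and $\deg q\le4$,

$$
\hat b(S)\ne0\ \Longrightarrow\ S\text{ has at least }\kappa+1\text{ fresh indices and at most }4\text{ key indices}.\tag{4}
$$

**Features.** Let $M=\binom{2k}{c+4}$. For each set $I$ of $c+4$ indices and each $v\in\mathbb F^I$, include the feature $\mathbf 1\{z_I=v\}/M$. When the state has no fresh string, evaluate the features at $x=0$. Thus $d=M2^{\ell(c+4)}$ and $\|\phi\|_2\le1$.

**Dates.** Put

$$
R=2^{k+1}n,\qquad a_0=\frac1{1200\cdot4^kk^7d^2},\qquad a_p=a_0(1+2^{-k})^{-p}.
$$

Since $(1+2^{-k})^{2^k}\ge2$, we have $a_Rk\le2^{-2n}$.

Date $0$ is followed by stages $p=1,\dots,R$. Each stage has three active dates and then $L$ idle dates. The final date is $T=R(L+3)+1$.

**Chain.** The key $u$ is drawn uniformly at date $0$ and never changes. At date $0$ and at idle dates, the state is $u$. The active states of each stage are generated as follows, with new randomness at each step.

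1. The first is $(u,x)$, with $x$ uniform.
2. The second is $(u,x,y',\rho')$. The sign $y'\in\{\pm1\}$ has conditional mean $b/(2\Lambda)$. Independently, $\rho'\sim\mathcal D_F$.
3. The third is $(u,y,\rho)$. The sign $y\in\{\pm1\}$ has conditional mean $(-1)^hm/2$. Given $y$, draw $\rho\sim\mathcal D_{F_y}$, where $F_y(v)=y(-1)^v$ on $\{0,\dots,k\}$.

The final state is $(u,y'')$, where $y''\in\{\pm1\}$ has conditional mean $a_Rh$.

**Rewards.** At date $T$, every move from regime $1$ pays $y''$, and all other moves pay $0$. For earlier dates, the *listed moves* are in the following table, where $a=a_p$ in stage $p$.

| Date | Move | Reward |
|---|---|---|
| Every $t<T$ | $0\to0$ and $1\to1$ | $0$ |
| Date $0$ | $1\to0$ | $a_0k/2$ |
| First active | $1\to2$ | $-aU/Z$ |
| Second active | $2\to0$ | $a(F(0)+2\Lambda y')/Z$ |
| Second active | $2\to2$ | $a(F(0)+2\Lambda y')/Z-a\rho'/(4k^2)$ |
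| Third active | $2\to0$ | $a(2y+1)/(8k)$ |
| Third active | $2\to1$ | $a(2y+1)/(8k)-a\rho$ |
| Every $t<T$ except second and third active dates | $2\to0$ | $0$ |

Every unlisted move pays $-1$. The rewards and features do not depend on $s$.

### A.4. Proof of Proposition 3.1

Call $s$ *regular* if each functional $v\mapsto\langle s,H_iv\rangle$ is nonzero. Each $H_i$ is injective, so a uniform secret is irregular with probability at most $2k2^{-\ell}$. For regular $s$ and uniform $z$, the hidden bits are independent and uniform.

We compute the values backward using only listed moves, and then check that the other moves are suboptimal. Regime $0$ has value zero throughout. Regime $2$ has continuation value zero except at the first two active dates of a stage. At date $T-1$, regime $1$ has continuation value $a_Rh$.

Suppose that regime $1$ has continuation value $ah$ at the end of a stage with amplitude $a$. Its continuation value is then $ah$ at every date of that stage. Let $t,t+1,t+2$ be the active dates.

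*Third active date.* We have

$$
V_{t+2}(\cdot,2)=a\Big[\frac{y}{4k}+\frac1{8k}+(h-\rho)_+\Big].
$$

Apply Lemma 3.1 to $F_y$, and then average over $y$. The conditional mean of $y(-1)^h$ is $m/2$, so

$$
C_{t+1}(\cdot,2)=a\Big[\frac{m/2+2h^2}{4k}+\frac1{8k}\Big]=\frac{aw}{4k^2}.\tag{5}
$$

*Second active date.* By (5),

$$
V_{t+1}(\cdot,2)=\frac aZ\big(F(0)+2\Lambda y'\big)+\frac a{4k^2}(w-\rho')_+.
$$

Lemma 3.1 and $Z=4k^2\cdot4W$ give

$$
C_t(\cdot,2)=\frac aZ\big(F(w)+2w^2+b\big)=\frac aZ\big(2w^2+m^cq(h)\big).\tag{6}
$$

*First active date.* By (6),

$$
V_t(\cdot,1)=\max\Big\{ah,\ \frac aZ\big(2w^2+m^cq(h)-U\big)\Big\}.
$$

If $g=k$, then $m=1$, and the second entry equals $2ah$ by the definition of $q$. If $g<k$, then $m^c\le1-2/k$, because $c$ is odd. In that case (3) gives

$$
2w^2+m^cq(h)-U\le2W^2+2Zk-2U/k=0.
$$

Therefore $V_t(\cdot,1)=ah(1+\mathbf 1\{g=k\})$. Averaging over the fresh string gives

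$$
C_{t-1}(\cdot,1)=(1+2^{-k})ah.
$$

Since $(1+2^{-k})a_p=a_{p-1}$, the induction closes, and $C_0(\cdot,1)=a_0h$.

*Unlisted moves.* Every listed reward and every continuation value above has absolute value at most

$$
300\cdot2^kk^7a_0=\frac1{4\cdot2^kd^2}\le\frac14.\tag{7}
$$

A listed move is thus worth at least $-1/2$, and an unlisted move at most $-3/4$. Each regime has a listed move at every $t<T$. Hence the computed values solve the full Bellman equations.

*Linearity.* Each continuation value $f$ is one of $0$, $a_ph$, (5) and (6). All have degree at most $c+4$ in the hidden bits. Each of their Fourier characters is therefore a $\pm1$-valued function of $z_I$, for some $I$ of size $c+4$.

It follows that $f=\phi^\top\theta$, with every entry of $\theta$ bounded in absolute value by $M\sum_S|\hat f(S)|\le M2^k\|f\|_\infty$. By (7), $\|\theta\|_2\le d^22^k\|f\|_\infty\le1$. At dates without a fresh string, $f$ depends only on $u$, so setting $x=0$ does not affect this representation. ∎

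### A.5. Proof of Proposition 3.2

A window has at most $L+1$ dates, so it meets the active dates of at most one stage. It suffices to generate $(z,y,y')$ for one stage, since $\rho$ and $\rho'$ can then be drawn without the secret.

Choose a fresh index $J$ uniformly, and let $S=\{1,\dots,k\}\cup\{J\}$. Independently, choose $S'$ with probability $|\hat b(S')|/\Lambda$. By (4) and $k-4\ge\kappa$, there are sets

$$
P\subseteq S\setminus S',\qquad P'\subseteq S'\setminus S,\qquad |P|=|P'|=\kappa.
$$

Take two LPN samples $(\xi,\eta)$ and $(\xi',\eta')$. Draw the coordinates of $z$ outside $P\cup P'$ uniformly. Determine the others from

$$
\sum_{i\in S}H_iz_i=\xi,\qquad \sum_{i\in S'}H_iz_i=\xi'.
$$

The first equation does not involve $z_{P'}$, and the second does not involve $z_P$. By (2), each has a unique solution. Since $\xi$ and $\xi'$ are independent and uniform, $z$ is uniform and independent of $J$, $S'$ and the two noise bits.

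Set

$$
y=-(-1)^\eta,\qquad y'=\operatorname{sgn}(\hat b(S'))\,(-1)^{\eta'}.
$$

Given $z$, the first sign depends only on $J$ and the first noise bit. The second depends only on $S'$ and the second noise bit. They are therefore conditionally independent, with

$$
\mathbb E[y\mid z]=-\frac{(-1)^h}{2k}\sum_{j>k}(-1)^{\beta_j}=\frac{(-1)^hm}{2},\qquad
\mathbb E[y'\mid z]=\sum_{S'}\frac{\hat b(S')\chi_{S'}}{2\Lambda}=\frac b{2\Lambda}.
$$

This is the required joint law.

If the window contains date $T$, replace $y''$ by a fair sign. This costs at most $a_Rk/2\le2^{-2n-1}$ in total variation. All sampling probabilities are rational and computable in time $2^{O(k)}$. They can be realized with fair coins, in the stated time, up to a further error of $2^{-2n-1}$. ∎

### A.6. Proof of Theorem 2.2

Set $\epsilon=a_02^{-\ell-k}/80$. The parameters $d$, $T$ and $\epsilon$ have the stated sizes. If $\tau>2^n$, exhaustive search over secrets already meets the claimed time bound, so assume $\tau\le2^n$.

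Run the learner on the simulated windows of Proposition 3.2. The entire transcript is within total variation $2^{-n}$ of a true transcript. On a true transcript with a regular secret, Proposition 3.1 and Markov's inequality give $\operatorname{Reg}(\pi)\le10\epsilon$ with probability at least $9/10$.

Let $p(u)$ be the probability that $\pi$ stays in regime $1$ at date $0$. Staying is optimal exactly when $h>k/2$. As $k$ is odd, any suboptimal move at this date loses at least $a_0/2$. By (1),

$$
\mathbb E\big|p(u)-\mathbf 1\{h>k/2\}\big|\le20\epsilon/a_0=2^{-\ell-k}/4.
$$

Conditionally on $u_i=v$, this error is therefore at most $2^{-k}/4$, for every $i$ and $v$.

The other $k-1$ key bits are tied with probability at least $2^{-(k-1)}$. Hence $\mathbb P(h>k/2\mid u_i=v)$ is at least $1/2+2^{-k}$ if $\langle s,H_iv\rangle=1$, and at most $1/2-2^{-k}$ otherwise.

For each $i\le\kappa$ and each $v$ in an $\mathbb F_2$-basis of $\mathbb F$, estimate $\mathbb E[p(u)\mid u_i=v]$ by running the first action of $\pi$ on $O(4^k\log n)$ random keys with $u_i=v$. By Hoeffding's inequality, this identifies all $n$ bits $\langle s,H_iv\rangle$ with probability at least $0.99$. By (2), the vectors $H_iv$ form a basis of $\mathbb F_2^n$, so Gaussian elimination recovers $s$.

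The total failure probability is at most $1/20+2^{-n}+1/10+1/100<1/3$. The running time is $\tau\cdot\operatorname{poly}(d,T,1/\epsilon)$. ∎

### A.7. Proof of Corollary 2.2.1

An LPN instance can be padded to a larger dimension by appending uniform coordinates with a known uniform secret. We may therefore round $n$ up to $\kappa\ell$.

For parts 1 and 2, take $\kappa=\ell=\lceil\sqrt n\rceil$ and $L=(5R)^{\lceil1/\alpha\rceil}$. Then $T\le5RL\le L^{1+\alpha}$, so $L\ge T^{1-\alpha}$. Shorter windows are obtained by truncation. Since $\log(dT/\epsilon)=O(\sqrt n\log n)$, both parts follow from Theorem 2.2.

For part 3, take $\kappa=\lceil\log^2n\rceil$, $\ell=\lceil n/\kappa\rceil$ and $L=1$. Then $\log T=O(\log^2n\log\log n)$ and $\log\log d=\Theta(\log n)$, so the horizon condition holds for large $n$. Finally, $\log(dT/\epsilon)=O(n\log\log n/\log^2n)=o(n/\log n)$. ∎

## Appendix B. Analysis of the Upper Bounds

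Given estimates $f_t(x,j)$ with $f_T=0$, let $\pi_f$ choose a maximizer of $r_t(x,i,j)+f_t(x,j)$, and call the maximum $V^f_t(x,i)$. By (1),

$$
\operatorname{Reg}(\pi_f)\le\sum_{t<T}\mathbb E\Big[\max_j(f_t-C_t)(X_t,j)-\min_j(f_t-C_t)(X_t,j)\Big].\tag{8}
$$

We use two standard facts (Shalev-Shwartz and Ben-David, 2014, Chapters 14 and 26).

- For a convex objective on a convex set of diameter $D$, with stochastic subgradients of norm at most $G$, averaged projected stochastic gradient descent (SGD) has expected excess risk $O(DG/\sqrt N)$.
- A class bounded by $G$, with at most $A\ge2$ restrictions to any $N$ points, has expected uniform deviation $O(G\sqrt{\log A/N})$.

### B.1. Proof of Theorem 2.1 (1)

Let $D_t=C_t(\cdot,1)-C_t(\cdot,0)$. It belongs to the convex class $\mathcal F_t=\{\phi_t^\top\theta:\|\theta\|_2\le2B\}$. Define

$$
\Gamma_t(x,v)=\max\{r_t(x,1,0),\,r_t(x,1,1)+v\}-\max\{r_t(x,0,0),\,r_t(x,0,1)+v\}.
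$$

Then $D_t(X_t)=\mathbb E[\Gamma_{t+1}(X_{t+1},D_{t+1}(X_{t+1}))\mid X_t]$ and $|\Gamma_t|\le2$. Both maxima have slopes in $[0,1]$ as functions of $v$, so $\Gamma_t$ is $1$-Lipschitz in $v$.

Start from $\hat D_T=0$. Fit $\hat D_t\in\mathcal F_t$ to the target $\Gamma_{t+1}(X_{t+1},\hat D_{t+1}(X_{t+1}))$, using SGD with square loss on $N$ new transitions. Let $\bar D_t$ be the population minimizer.

Conditional expectation and projection onto a closed convex set are nonexpansive in $L^2$. Hence

$$
\|\bar D_t-D_t\|_{L^2}\le\|\hat D_{t+1}-D_{t+1}\|_{L^2}.
$$

By convexity of $\mathcal F_t$, the quantity $\|\hat D_t-\bar D_t\|_{L^2}^2$ is at most the excess risk, whose expectation is $O(B^2/\sqrt N)$. Thus $\mathbb E\|\hat D_t-D_t\|_{L^2}=O(BTN^{-1/4})$. Apply (8) with $f_t(\cdot,0)=0$ and $f_t(\cdot,1)=\hat D_t$. ∎

### B.2. Proof of Theorem 2.1 (2)

Let $f_t(x,j)=\phi_t(x)^\top\theta_{t,j}$, with $\|\theta_{t,j}\|_2\le B$. For $\Delta\in(\mathbb R^d)^K$, let $j_\Delta(x)$ be the least maximizer of $|\phi_t(x)^\top\Delta_j|$, and let $\sigma_\Delta(x)$ be the sign of that inner product. Define

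$$
\psi_t^{\theta,\Delta}(x,x')=\sigma_\Delta(x)\big[f_t(x,j_\Delta(x))-V^f_{t+1}(x',j_\Delta(x))\big].
$$

Let $\mathbb E_N$ denote the empirical mean over the transitions at date $t$. The estimator $\hat\theta$ minimizes $\sum_t\sup_\Delta|\mathbb E_N\psi_t^{\theta,\Delta}|$ jointly over all dates.

Put $\delta_t=\sup_{\theta,\Delta}|(\mathbb E_N-\mathbb E)\psi_t^{\theta,\Delta}|$. All population means vanish at $\theta^*$, so

$$
\sum_t\sup_\Delta|\mathbb E\psi_t^{\hat\theta,\Delta}|\le2\sum_t\delta_t.
$$

For the fitted $f$, write $e_t=\mathbb E\max_j|f_t-C_t|(X_t,j)$. We have $|V^f_{t+1}-V_{t+1}|\le\max_j|f_{t+1}-C_{t+1}|$ in every regime. The choice $\Delta=\hat\theta_t-\theta_t^*$ therefore gives

$$
\mathbb E\psi_t^{\hat\theta,\Delta}\ge e_t-e_{t+1}.
$$

Since $e_T=0$, each $e_t$ is at most $2\sum_{t'}\delta_{t'}$. By (8), the regret is at most $4T\sum_t\delta_t$.

It remains to bound $\delta_t$. On $N$ points, $(j_\Delta,\sigma_\Delta)$ is determined by the signs of $NK^2$ linear forms in $Kd$ variables. There are at most $(2NK^2+1)^{Kd}$ such sign patterns. Replacing each vector in $(\theta_t,\theta_{t+1})$ by a point of a $B/N$-net changes $\psi$ by at most $2B/N$, and leaves at most $(3N)^{2Kd}$ choices. As $|\psi|\le3B$, we obtain $\mathbb E\delta_t=O(B\sqrt{Kd\log(NK)/N})$. ∎

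### B.3. Proof of Theorem 2.1 (3)

On the parameter set of Appendix B.2, define the convex functions

$$
v_t(\theta)=\mathbb E\max_j\Big(\mathbb E[V^f_{t+1}(X_{t+1},j)\mid X_t]-f_t(X_t,j)\Big)_+,
$$

$$
\mathcal J(\theta)=\sum_{t<T}\sum_j\mathbb Ef_t(X_t,j)+2KT\sum_{t<T}v_t(\theta).
$$

Let $u_t=\mathbb E\max_j(C_t-f_t)_+(X_t,j)$. The Bellman equation gives $u_t\le u_{t+1}+v_t$, so $u_t\le\sum_{t'}v_{t'}$. Using $f-C=|f-C|-2(C-f)_+$, the equality $v_t(\theta^*)=0$, and (8), we get

$$
\mathcal J(\theta)-\mathcal J(\theta^*)\ge\sum_{t<T}\sum_j\mathbb E|f_t-C_t|(X_t,j)\ge\operatorname{Reg}(\pi_f).
$$

Replace each inner conditional expectation by an average over $N'$ resampled successors. This preserves convexity and changes $\mathcal J$ uniformly by $O(BK^2T^2/\sqrt{N'})$. The new objective has computable stochastic subgradients of norm $\operatorname{poly}(K,T)$. Polynomial $N'$ and polynomially many SGD steps therefore give expected regret at most $\epsilon$. ∎
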